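# Causal "Self-Wiener" Filtering: A Golden-Ratio Threshold for Narrowband Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "Self-Wiener" filter of Weiss and Nadler is the Wiener filter designed for its own output. It is noncausal, and it passes the frequencies at which the observed spectrum exceeds 4 times the noise spectrum. We ask what becomes of this principle when the filter must be causal. The frequencies then no longer decouple, and self-consistency is a nonlinear Riemann–Hilbert problem. For a flat band of relative width $b$ over a floor below 4, we show that the threshold for a nonzero solution is $\varphi^5+O(b)$, where $\varphi$ is the golden ratio and $\varphi^5\approx11.09$. The limit is the same for every smooth nonvanishing channel and noise spectrum, and for every fixed look-ahead. For zero-delay denoising in white noise we also treat arbitrary continuous spectra, including raw periodograms. There a unique maximal solution exists, it is nonzero whenever the normalized spectrum exceeds $\varphi^5$ somewhere, and the plug-in iteration converges to it at high Signal-to-Noise Ratio (SNR). In the same setting, we express the solution for a flat band of any width through a conformal covering map.

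## I. Introduction

A Wiener filter requires the spectrum of the signal that it is meant to recover. When this spectrum is unknown, a natural substitute is the spectrum of the filter's own output. Weiss and Nadler [1] developed this idea into a deconvolution method without tuning parameters, termed "Self-Wiener" (SW) filtering. If $P$ is the ratio of the observed periodogram to the noise spectrum, their method multiplies the Least-Squares (LS) estimate at each frequency by
$$
T_{\rm nc}=\begin{cases}\tfrac12\big(1+\sqrt{1-4/P}\big),&P\ge4,\\ 0,&P<4.\end{cases}\tag{1}
$$

Related fixed points appear in several settings. Hemmerle [2] obtained the same rule as the limit of iterated ridge regression. Hillery and Chin [3] analyzed iterative Wiener filters for images, and Josse and Wager [4] treated a matrix version that acts on singular values. Recently, Weiss [5] added a tunable threshold to (1). In each of these works the problem reduces to independent scalar equations.

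Wiener's theory [6], however, is chiefly concerned with causal filters, for which no such reduction is available. Causal filters that are re-estimated from their own output have long been used in speech enhancement, with autoregressive models [7]. To our knowledge, the existence and the threshold of a causal SW filter have not been studied.

In this work we show that for narrowband spectra, causality replaces the threshold 4 by
$$
\varphi^5=\frac{11+5\sqrt5}{2},\qquad \varphi\triangleq\frac{1+\sqrt5}{2}.
$$
For a stationary signal with a narrow flat spectrum, the required SNR thus rises from 4.8 dB to 10.0 dB. This holds for all smooth nonvanishing channels and noise spectra, and no fixed look-ahead restores the value 4. For zero-delay denoising in white noise, we further construct the causal counterpart of (1) for any data record. The existence proofs rest on the theory of nonlinear Riemann–Hilbert problems and polynomial hulls [8]–[11].

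Section II sets up the problem, and Section III derives the optimal causal solution. The causal SW filter is introduced in Section IV, and its threshold is analyzed further in Section V. Section VI treats iterative computation, and Section VII concludes.

## II. Problem Formulation

### A. Deconvolution with Finite Look-Ahead

We observe $N$ samples of
$$
y[n]=\sum_k h[k]\,x[n-k]+v[n],
$$
where $h$ is known, $x$ is unknown, and $v$ is zero-mean stationary noise with known spectrum $S_v$. We assume that $S_v$ and the frequency response $H$ are infinitely differentiable and nowhere zero. The estimate is $\widehat x=g*y$, where $g[n]=0$ for $n<-d$. The integer $d\ge0$ is a fixed look-ahead, and $d=0$ is the causal case.

As in [1], the design of $g$ may use the whole record. The constraint is on its impulse response.

### B. Equivalent Formulation in the Frequency Domain

We regard spectra as functions of $z=e^{-j\omega}$ on the unit circle $\mathbb T$, and integrate with respect to normalized arc length. Causal filters form the Hardy space $H^2$, and $[\cdot]_+$ is the orthogonal projection onto it. Functions in $H^2$ extend analytically to the open unit disc $\mathbb D$. The value at the center, $F(0)$, is the leading tap. The bounded analytic functions form $H^\infty$.

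Write $\widehat X=T\widehat X_{\rm LS}$, where $\widehat X_{\rm LS}=Y/H$ and $T=GH$. Let $S=|HX|^2/S_v$ be the output SNR, let $V$ be the minimum-phase factor of $S_v=|V|^2$, and put
$$
W\triangleq z^dV/H .
$$
Then $|W|^2$ is the effective noise level of [1], and $T$ is *admissible* exactly when $WT\in H^2$. Neglecting boundary effects, as in [1], the Mean Squared Error (MSE) of a fixed filter is
$$
J_S(T)=\int|W|^2\big(S|1-T|^2+|T|^2\big).\tag{2}
$$

We call $W\equiv1$ the *white case*. After scaling, it is zero-delay denoising in white noise. It also covers every minimum-phase channel with $d=0$, provided that the error is weighted by $|H|^2/S_v$.

The data enter only through $P=|Y|^2/S_v$, where $Y=N^{-1/2}\sum_n y[n]z^n$. Our results are deterministic statements about $P$. We assume only that $P$ is nonnegative, bounded and upper semicontinuous. It may therefore also be a smoothed periodogram, or the normalized spectrum $1+S$ of a stationary observation.

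## III. The Optimal Causal Solution

For an integrable $S\ge0$, let $\Phi$ be the outer (minimum-phase) function with $|\Phi|^2=1+S$ and $\Phi(0)>0$. Note that $|\Phi|\ge1$ in $\mathbb D$ and $\log\Phi(0)=\frac12\int\log(1+S)$. With $W_k$ the Fourier coefficients of $W$, define
$$
\kappa\triangleq\tfrac12+\|1/W\|_\infty\sum_k|k||W_k| .
$$
We need the classical Wiener–Hopf solution in the following form.

**Lemma 1.** *The admissible minimizer of (2) is*
$$
\mathcal T(S)=\frac{[WS/\overline\Phi]_+}{W\Phi}=1-\frac{B[\Phi]}{\Phi},\tag{3}
$$
*where $B[\Phi]$ is continuous on $\mathbb T$ and*
$$
\|B[\Phi]-1\|_\infty\le\kappa\int S.\tag{4}
$$
*If uniformly bounded factors $\Phi_n$ converge to $\Phi$ locally uniformly in $\mathbb D$, then $B[\Phi_n]\to B[\Phi]$ uniformly.*

*Proof of Lemma 1:* Let $f=S/\overline\Phi=\Phi-1/\overline\Phi$. The integrand of (2) equals $|W\Phi T-Wf|^2+|W|^2S/(1+S)$. As $T$ ranges over the admissible filters of finite cost, $W\Phi T$ ranges over $H^2$. This gives the first formula.

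Since $[f]_+=\Phi-1/\Phi(0)$, the second formula holds with
$$
B[\Phi]=\frac1{\Phi(0)}-\frac1W\sum_kW_k\big([z^kf]_+-z^k[f]_+\big).
$$
The $k$-th bracket consists of $|k|$ monomials. Up to sign, their coefficients are Fourier coefficients of $f$, so each is bounded by $\int S$. Also, $0\le1-1/\Phi(0)\le\log\Phi(0)\le\frac12\int S$. This proves continuity and (4).

Finally, if $\Phi_n\to\Phi$ as stated, then each Fourier coefficient of $f_n$ converges. Dominated convergence applies to the sum. ∎

In the white case $B[\Phi]=1/\Phi(0)$, and (3) is the discrete-time Yovits–Jackson formula [12]:
$$
\mathcal T(S)=1-\frac1\psi,\qquad \psi=\Phi(0)\Phi=\exp\big([\log(1+S)]_+\big).\tag{5}
$$
The minimum MSE then equals the leading tap $1-1/\psi(0)$. The filter (3) is unrealizable, since $S$ depends on $x$.

## IV. Causal "Self-Wiener" Filtering

### A. Main Results

The estimate $T\widehat X_{\rm LS}$ has output SNR $P|T|^2$. Following the principle of [1], we call an admissible $T$ *self-consistent* if
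$$
T=\mathcal T\big(P|T|^2\big).\tag{6}
$$
The zero filter is always a solution, and every solution is bounded by Lemma 1. Without the look-ahead constraint we would have $\mathcal T(S)=S/(1+S)$, and the largest solution of (6) would be (1).

**Theorem 1.** *Fix $H$, $S_v$, $d$, and numbers $0\le q<4$ and $\bar p>\varphi^5$. There is a constant $C$ with the following property. Suppose that $P\le\bar p$, and that $P\le q$ outside a set $E$ of measure $b\in(0,1/C]$.*

*(a) If $P\le\varphi^5-Cb$ on $E$, then zero is the only self-consistent filter.*

*(b) If $P\ge\varphi^5+Cb$ on $E$, then there is a self-consistent filter with $|1-T|\le1/\varphi$ almost everywhere (a.e.) on $E$.*

The constant has a simple origin. For a narrow band, $B\approx1$. At a frequency where $\Phi=r>1$ is real, (6) then reads $r^2-1=P(1-1/r)^2$. The identity
$$
r^2(r+1)-\varphi^5(r-1)=(r-\varphi)^2(r+\varphi^3)\tag{7}
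$$
shows that this equation is solvable exactly when $P\ge\varphi^5$.

This calculation ignores the phase of $\Phi$. The phase depends on all the other frequencies, and it can raise $|T|$ to nearly 2. Part (a) says that no pattern of phases sustains a solution at a lower level. Part (b) says that above this level the phases can be made consistent.

The proof of (a) uses an energy bound, which holds for every bandwidth.

**Lemma 2.** *If $T$ is self-consistent and $0\le q<4$, then*
$$
(4-q)\int|WT|^2\le\frac{27}{64}\int|W|^2(P-q)_+ .
$$
*In particular, $T=0$ whenever $\|P\|_\infty<4$.*

*Proof of Lemma 2:* With $S=P|T|^2$ fixed, $J_S(\lambda T)$ is minimal at $\lambda=1$. Hence
$$
\int|WT|^2=\int|W|^2S\,(\Re T-|T|^2)\le\int|W|^2P\,|T|^3(1-|T|)_+ .
$$
Now use $P\le q+(P-q)_+$ and $t^3(1-t)_+\le\min\{t^2/4,\,27/256\}$. ∎

We also use the maximum principle in the following form, which follows from Runge's theorem.

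**(MP)** *If the boundary values of $f\in H^\infty$ lie a.e. in a compact set $L$, then $f(\mathbb D)$ avoids the unbounded component of $\mathbb C\setminus L$.*

*Proof of Theorem 1(a):* Let $T$ be self-consistent. Put $S=P|T|^2$, $\delta=\int S$, $\beta=\kappa\delta$ and $p=\varphi^5-Cb$. Then $P\le p<12$ everywhere. Lemma 2 gives $\beta\le C_1b$, where $C_1$ depends only on $W$ and $q$.

By (3) and (4), $|T|\le(|\Phi-1|+\beta)/|\Phi|$. The boundary values of $\Phi$ therefore lie in the compact set
$$
L=\big\{\zeta:\ |\zeta|^2(|\zeta|^2-1)\le p\,(|\zeta-1|+\beta)^2\big\}.
$$
Let $r>1$ be a real point of $L$. By (7), $\varphi^5(r-1)^2\le p(r-1+\beta)^2$. Thus, for large $C$,
$$
r-1\le\frac{\sqrt p\,\beta}{\varphi^{5/2}-\sqrt p}\le\frac{24\beta}{Cb}\le\frac{24C_1}{C}\le\frac1{24}.
$$
Using the definition of $L$ once more,
$$
2(r-1)\le r^2(r^2-1)\le24(r-1)^2+24\beta^2\le(r-1)+24\beta^2 .
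$$
So $L$ misses the ray $(1+24\beta^2,\infty)$, and (MP) gives $\Phi(0)\le1+24\beta^2$.

For large $C$ we have $\beta\le1$, so $|T|\le3$ and $S\le108$. Then $\log(1+S)\ge S/109$, and
$$
\frac{\delta}{218}\le\log\Phi(0)\le24\beta^2\le\frac{24\kappa C_1}{C}\,\delta .
$$
For large $C$ this forces $\delta=0$, whence $T=\mathcal T(0)=0$. ∎

Part (b) is proved in Appendix B.

### B. The Maximal Solution in the White Case

Equation (6) may have several solutions. The noncausal rule (1) selects the largest one at each frequency. A causal filter is complex valued, so we compare solutions by their leading tap instead. The next theorem is proved in Appendix C.

**Theorem 2.** *In the white case, for every $P$, exactly one self-consistent filter maximizes $T(0)$. Denote it by $T_{\rm sw}$. Its leading tap is nondecreasing in $P$, and its taps are real when $P$ is even in $\omega$. For constant $P$ it coincides with (1).*

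We call $T_{\rm sw}$ the *causal SW filter*. Being bounded and analytic, it is either identically zero or nonzero at almost every frequency. Its threshold therefore applies to the record as a whole.

## V. Threshold Analysis in the White Case

### A. Arbitrary Spectra

The following bounds are explicit and require no narrowband assumption. Their proof is in Appendix D.

**Theorem 3.** *Consider the white case, and let $\Delta=\int(P-3)_+$.*

*(a) If $\|P\|_\infty<\max\{4,\ \varphi^5-40\Delta\}$, then zero is the only self-consistent filter.*

*(b) If $P\ge\varphi^5$ on a set $E$ of measure $b>0$, then $T_{\rm sw}(0)\ge1-\varphi^{-b}$, and $|1-T_{\rm sw}|\le1/\varphi$ a.e. on $E$.*

For pure noise in the complex normal model of [1], $P$ is unit exponential at each frequency, so $\mathbb E\Delta=e^{-3}$. A record with this value of $\Delta$ is suppressed entirely unless its periodogram peaks above 9.09. In contrast, (1) passes every peak above 4.

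### B. Flat Bands of Any Width

For $p\ge0$ and $s\ge1$, define
$$
\Gamma(p,s)\triangleq\big\{\zeta:\ |\zeta|^4\le s\big(|\zeta|^2+p|\zeta-1|^2\big)\big\},\tag{8}
$$
and let $K(p,s)$ be this set with its holes filled in.

Fix $0\le q<4$ and $p>q$. For $s>1$, the set $A_s=\operatorname{int}K(p,s)\setminus K(q,s)$ is an annular domain (see Appendix C). Let $u_s$ be the continuous function on $\mathbb C$ that is harmonic in $A_s$, equals 0 on $K(q,s)$, and equals 1 outside $K(p,s)$. The next result is also proved in Appendix D.

**Theorem 4.** *In the white case, let $P=p$ on a closed set $E$ of measure $b\in(0,1)$, and $P=q$ elsewhere. Then $T_{\rm sw}\ne0$ if and only if $u_s(s)\le b$ for some $s>1$. In that case there is a largest such $s$, and*
$$
T_{\rm sw}=1-\frac1{\Pi\big(2[\mathbf 1_E]_+-b\big)} .
$$
*Here $\Pi$ is the holomorphic covering map from the strip $0<\Re w<1$ onto $A_s$ with $u_s(\Pi(w))=\Re w$ and $\Pi(b)=s$.*

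In particular, the threshold depends on $E$ only through its measure.

### C. Comparison to the Optimal Unrealizable Solution

Consider a stationary signal with SNR $\lambda$ on a band of width $b\to0$, so that $P=1+\lambda\mathbf 1_E$. Below the threshold the output is zero and the MSE is $b\lambda$. By (5), the optimal causal filter attains $b\log(1+\lambda)+O(b^2)$.

As $\lambda\uparrow\varphi^5-1$, the ratio of these errors tends to $(\varphi^5-1)/(5\log\varphi)\approx4.19$. In the noncausal problem the corresponding ratio, as $\lambda\uparrow3$, is 4. Thus the threshold rises by more than 5 dB, while the loss at threshold relative to the respective optimal filter barely changes.

## VI. Iterative Computation

In [1], the rule (1) arises as the limit of the plug-in iteration
$$
T_{t+1}=\mathcal T\big(P|T_t|^2\big),\qquad T_0=1.\tag{9}
$$
There the estimated SNR decreases at every step. This property can be imposed in the causal problem, by starting from the noncausal SW estimate and setting
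$$
S_0=PT_{\rm nc}^2,\qquad T_{t+1}=\mathcal T(S_t),\qquad S_{t+1}=\min\big\{S_t,\,P|T_{t+1}|^2\big\}.\tag{10}
$$
The following theorem, proved in Appendix E, shows that $\varphi^5$ is also the narrowband threshold of this algorithm.

**Theorem 5.** *(a) The iterates $T_t$ of (10) always converge in $L^2$. The limit is zero under the assumptions of Theorem 1(a) or Theorem 3(a). It is nonzero under those of Theorem 3(b). In the setting of Theorem 1, it is nonzero as soon as $P\ge\varphi^5+Cb$ on some subset of $E$ of positive measure.*

*(b) In the white case, if $\int\log(1+P)\ge\log29$, then the iterates of (9) satisfy $\|T_t-T_{\rm sw}\|_2=O\big((2/3)^t\big)$.*

The limit of (10) is self-consistent for some spectrum $P'\le P$, which need not equal $P$. The condition in (b) concerns only an average, so $P$ may have zeros.

## VII. Conclusion

We showed that the SW principle extends to filters with finite look-ahead, and that its narrowband threshold moves from 4 to $\varphi^5$. In the white case we obtained a canonical solution for every record, and an exact formula for flat bands.

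Two questions remain open. Outside the white case, our existence result covers only narrowband spectra that jump from the floor to above the threshold, and we have not identified a canonical solution. In addition, we have not determined the behavior of the unmodified iteration (9) near the threshold.

## Appendix A: A Nonlinear Riemann–Hilbert Problem

The polynomial hull of a compact set $L$ consists of the points at which $|Q|\le\max_L|Q|$ for every polynomial $Q$. In the plane, it is the complement of the unbounded component of $\mathbb C\setminus L$. We use the following known result.

**Theorem 6** (Forstnerič [9]; see also Słodkowski [10]). *Let $\{D_z\}_{z\in\mathbb T}$ be a smooth family of smoothly bounded closed Jordan domains, each with 0 in its interior. Let $M\subset\mathbb C^2$ be the polynomial hull of $\{(z,\zeta):z\in\mathbb T,\ \zeta\in D_z\}$. Then the part of $\partial M$ over $\mathbb D$ is a union of graphs of analytic functions $F$ that are continuous on $\overline{\mathbb D}$ and satisfy $F(z)\in\partial D_z$ on $\mathbb T$.*

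Our domains vary discontinuously, so we must pass to a limit. The next two lemmas follow the approximation approach of [10], [11].

Call a compact set $K\subset\mathbb C$ a *cell* if it contains $\overline{\mathbb D}$ and both its interior and its complement are connected. A *selection* of a family of cells $\{K_z\}$ is a function $f\in H^\infty$ with $f(z)\in K_z$ a.e. on $\mathbb T$.

**Lemma 3.** *Let $F_n$ be analytic, with $1\le|F_n|\le R$ in $\mathbb D$, and let $F_n\to F$ locally uniformly. Suppose that for a.e. $z\in\mathbb T$, all cluster points of $(F_n(z))$ lie on the boundary of a cell $K_z$. Then $F(z)\in\partial K_z$ a.e.*

*Proof of Lemma 3:* Let $Q$ be a polynomial. By Fatou's lemma, $|Q(F)|$ is bounded in $\mathbb D$ by the Poisson integral of $\limsup_n|Q(F_n)|$. Taking radial limits gives $|Q(F(z))|\le\max_{\partial K_z}|Q|$ a.e. Using a countable dense set of polynomials, $F(z)$ lies a.e. in the hull of $\partial K_z$, hence in $K_z$.

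The same argument, applied to $1/F_n$, places $1/F(z)$ in the hull of $1/\partial K_z$. The image of $\operatorname{int}K_z\setminus\{0\}$ under inversion is connected, unbounded and disjoint from $1/\partial K_z$. It therefore misses that hull, so $F(z)\notin\operatorname{int}K_z$. ∎

**Lemma 4.** *Let $\{K_z\}$ be cells. Suppose that there are uniformly bounded families $\{D_z^n\}$ as in Theorem 6, and numbers $\epsilon_n>0$, such that for all $z$:*

1. *$D_z^n$ contains the $\epsilon_n$-neighborhood of $K_z$.*
2. *Every cluster point of a sequence $\zeta_n\in D_z^n$ lies in $K_z$.*

*Then there is a selection $F$ with $|F|\ge1$ in $\mathbb D$, $F(0)>0$, and $F(z)\in\partial K_z$ a.e. Every other selection $f$ with real $f(0)$ has $f(0)<F(0)$.*

*Proof of Lemma 4:* Let $M_n$ be the hull of the $n$-th family, and let $a_n$ be the largest real number with $(0,a_n)\in M_n$. By Theorem 6, there is $F_n$ with $F_n(0)=a_n$, with graph in $\partial M_n$, and with $F_n(z)\in\partial D_z^n$ on $\mathbb T$.

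Let $f$ be a selection. By the maximum principle, the graph of $f+c$ over $\mathbb D$ lies in $M_n$ whenever $|c|<\epsilon_n$. The graph of $f$ is thus interior to $M_n$, and $F_n-f$ has no zeros in $\mathbb D$. Constant selections give $|F_n|>1$ in $\mathbb D$.

Pass to a locally uniform limit $F$ of a subsequence. By conditions 1 and 2, the cluster points of $(F_n(z))$ lie on $\partial K_z$, so Lemma 3 applies. If $f(0)$ is real, then $f(0)\le a_n$ for all $n$, so $f(0)\le F(0)$. In case of equality, Hurwitz's theorem applied to $F_n-f$ gives $f=F$. ∎

## Appendix B: Proof of Theorem 1(b)

We freeze the function $B$ in (3), solve for $\Phi$, and then apply Schauder's fixed-point theorem to $B$.

Let $\beta=2\kappa C_0b$, where $C_0\ge\bar p$ is fixed in Step 3 and depends only on $q$ and $\bar p$. For large $C$ we have $\beta\le1/20$ and $\beta^2\le b$. Put $r_0=\varphi+4\beta$. By (7),
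$$
\frac{r_0^2(r_0^2-1)}{(r_0-1-\beta)^2}=\varphi^5+O(\beta).
$$
Hence, for large $C$,
$$
p\Big(1-\frac{1+\beta}{r_0}\Big)^2\ge r_0^2-1\qquad\text{for all }p\ge\varphi^5+Cb.\tag{11}
$$

*Step 1: The target curves.* For $p\ge0$ and $|c|\le1+\beta$, let $\rho(p,c)\ge1$ be the largest zero of
$$
m(r)=r^2-1-p\,|1-c/r|^2 .
$$
The function $\rho$ is upper semicontinuous and nondecreasing in $p$, and $\rho^2\le1+9p$. Moreover,
$$
m'(r)\ge2r-2p\,|1-c/r|\,|c|/r^2 .
$$
We claim that $m'(r)>0$ at $r=\rho$ in the following two ranges.

If $p\le q$, then $p|1-c/r|=\sqrt{p(r^2-1)}\le4r^3/\sqrt{27}$. The claim follows from $4|c|<\sqrt{27}$.

If $\varphi^5+Cb\le p\le\bar p$, then $r\ge r_0$ by (11), and $p|1-c/r|\le r(r^2-1)/(r-|c|)$. It therefore suffices that $|c|<r^3/(2r^2-1)$. The right side equals 1 at $\varphi$ and has slope greater than $1/4$ on $[\varphi,\infty)$. So it exceeds $1+\beta$ for $r\ge r_0$.

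By the implicit function theorem and upper semicontinuity, $\rho$ is continuous on the compact set $\Omega$ of pairs $(p,c)$ in these two ranges.

*Step 2: The frozen problem.* Let $\mathcal B$ be the set of continuous functions $B$ on $\mathbb T$ with $\|B-1\|_\infty\le\beta$. For $B\in\mathcal B$, consider the cells
$$
K_z=\big\{re^{j\theta}:\ 0\le r\le\rho\big(P(z),B(z)e^{-j\theta}\big)\big\}.
$$
The radius is upper semicontinuous in $(z,\theta)$, so it is the limit of a strictly decreasing sequence of smooth functions. These define the families required in Lemma 4. We obtain $\Phi_B\in H^\infty$ with $|\Phi_B|\ge1$ in $\mathbb D$, $\Phi_B(0)>0$, and $\Phi_B(z)\in\partial K_z$ a.e. In particular, $\Phi_B$ is outer and
$$
|\Phi_B|^2=1+P\,|1-B/\Phi_B|^2 .\tag{12}
$$

These properties determine $\Phi_B$. Indeed, the ratio $f$ of two such functions has boundary values in
$$
\big\{e^{j\alpha}\rho(p,ce^{-j\alpha})/\rho(p,c):\ (p,c)\in\Omega,\ \alpha\in\mathbb R\big\}.
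$$
This compact set meets the positive axis only at 1. By (MP), $f$ omits $(1,\infty)$, and by symmetry so does $1/f$. Hence $f(0)=1$, and the open mapping theorem gives $f\equiv1$.

*Step 3: Invariance.* Let $S=|\Phi_B|^2-1$ and $\delta=\int S$. Then
$$
\int\Big|1-\frac1{\Phi_B}\Big|^2=2-\frac2{\Phi_B(0)}-\int\frac S{1+S}\le\int\Big(\log(1+S)-\frac S{1+S}\Big)\le\frac\delta4 ,
$$
because the last integrand has derivative $S/(1+S)^2\le1/4$. Splitting (12) between $E$ and its complement gives
$$
\sqrt\delta\le3\sqrt{\bar pb}+\sqrt q\,\big(\sqrt\delta/2+\beta\big).
$$
Since $q<4$, we get $\delta\le C_0(b+\beta^2)\le2C_0b$ for a suitable $C_0$. By (4), $B[\Phi_B]\in\mathcal B$.

*Step 4: The fixed point.* By Montel's theorem and Lemma 1, the map $B\mapsto B[\Phi_B]$ has relatively compact range. To see that it is continuous, let $B_n\to B$. By the continuity of $\rho$ and Lemma 3, every locally uniform limit point of $(\Phi_{B_n})$ has the properties listed in Step 2. It therefore equals $\Phi_B$, and Lemma 1 applies.

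Schauder's theorem now yields $B\in\mathcal B$ with $B=B[\Phi_B]$. By (3) and (12), the filter $T=1-B/\Phi_B$ is self-consistent. On $E$ we have $|1-T|\le(1+\beta)/r_0\le1/\varphi$. ∎

## Appendix C: Proof of Theorem 2

By (5), the self-consistent filters are exactly the functions $T=1-1/\psi$ such that $\psi,1/\psi\in H^\infty$, $s=\psi(0)\ge1$, and
$$
|\psi|^2=s\big(1+P|1-1/\psi|^2\big)\quad\text{a.e. on }\mathbb T.\tag{13}
$$
Indeed, for such a $\psi$ the spectral factor is $\Phi=\psi/\sqrt s$. Note that $\log s=\int\log(1+P|T|^2)$, so $s=1$ only for $T=0$. Equation (13) is the case of equality in (8).

*Step 1: The sets $K(p,s)$ are cells.* The compact set $\Gamma=\Gamma(p,s)$ contains $\overline{\mathbb D}$. A point of $\Gamma$ stays in $\Gamma$ when it is moved toward the negative axis along its circle $|\zeta|=\text{const}$, since this increases $|\zeta-1|$.

At $\zeta=-r<0$, the inequality in (8) reads $r^2\le s(1+p(1+1/r)^2)$. So $\Gamma$ meets $(-\infty,0]$ in an interval $[-R,0]$, and $(-R,0]$ is interior to $\Gamma$.

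Let $r_*$ be the largest real point of $\Gamma$, and put $K=\Gamma\cup\{|\zeta|\le r_*\}$. Each point outside $K$ is joined along its circle, outside $K$, to the ray $(r_*,\infty)$. Each interior point is joined along its circle, within the interior, to $(-R,0]$. Thus $K$ is a cell. Since the circle $|\zeta|=r_*$ lies in $\Gamma$, we have $K=K(p,s)$, and equality holds in (8) on $\partial K$.

These cells increase with $p$ and $s$, and $\bigcap_{p'>p}K(p',s)=K(p,s)$. If $s>1$, then $1\notin\partial K(p,s)$. Hence $K(p,s)\subset\operatorname{int}K(p',s)$ for $p'>p$.

*Step 2: Approximation.* Fix $s>1$ and an integer $n\ge1$. Level curves of the exterior Riemann maps give smoothly bounded closed Jordan domains $D_k$ with
$$
K(k/n,s)\subset\operatorname{int}D_k,\qquad D_k\subset K((k+1)/n,s).
$$
They are strictly nested, so they can be interpolated by a smooth increasing family $D_\tau$, $\tau\ge0$.

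Choose smooth functions $P_n\downarrow P$ and set $D_z^n=D_{1+nP_n(z)}$. This domain contains a neighborhood of $K(P(z),s)$ whose size is independent of $z$. It is contained in $K(P_n(z)+3/n,s)$. Lemma 4 therefore applies to the cells $K(P(z),s)$.

*Step 3: Maximization.* Call $\psi\in H^\infty$ *feasible* if $\psi(0)\ge1$ and $\psi(z)\in K(P(z),\psi(0))$ a.e. Every solution of (13) is feasible. A feasible $\psi$ satisfies $|\psi|^2\le\psi(0)(1+4\|P\|_\infty)$. So the supremum $s^*$ of $\psi(0)$ over feasible functions is finite.

If $s^*=1$, then zero is the only self-consistent filter. Otherwise, let $\psi^*$ be the function given by Lemma 4 for the cells $K(P(z),s^*)$. Every feasible function is a selection of these cells, so $\psi^*(0)\ge s^*$. Since the cells increase with $s$, the function $\psi^*$ is itself feasible, and hence $\psi^*(0)=s^*$.

The values of $\psi^*$ lie on the boundaries of the cells, so it solves (13). By Lemma 4, it is the only feasible function with value $s^*$ at 0. Thus $T_{\rm sw}=1-1/\psi^*$ is the unique maximizer.

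The feasible set grows with $P$, which gives monotonicity. For even $P$, uniqueness gives $\psi^*(z)=\overline{\psi^*(\bar z)}$, so the taps are real.

Finally, let $P\equiv p$. If a feasible function has $\psi(0)=s>1$, then $s\in K(p,s)$ by (MP). Hence some real $r\ge s$ satisfies
$$
r^2\le s\big(1+p(1-1/r)^2\big)\le r\big(1+p(1-1/r)^2\big).
$$
With $t=1-1/r$, this says $pt(1-t)\ge1$. So $p\ge4$ and $1-1/s\le t\le T_{\rm nc}$. The constant $T_{\rm nc}$ is self-consistent, and is therefore the maximizer. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3(a):* Let $T=1-1/\psi\ne0$ be self-consistent. Put $s=\psi(0)>1$, $\mu=1-1/s$ and $p=\|P\|_\infty$. Lemma 2 gives $p\ge4$ and, with $q=3$, also $\int|T|^2\le27\Delta/64$. By concavity, $\log(1+Pt^2)\le3t^2+(P-3)_+/3$. Therefore
$$
\mu\le\log s=\int\log(1+P|T|^2)\le\Big(\frac{81}{64}+\frac13\Big)\Delta\le\frac85\Delta .
$$
It remains to show that $p+25\mu\ge\varphi^5$.

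By (13) and (MP), $\Gamma(p,s)$ contains a real point $r\ge s$. With $\nu=r^2/(r-1)$, this means
$$
p+25\mu\ge\nu(r+1)-\mu(\nu^2-25).
$$
If $\nu\le5$, the right side is at least $\varphi^5$ by (7).

If $\nu>5$, we may replace $\mu$ on the right by the larger number $\gamma=1-1/r$. Since $\gamma\nu=r$ and $\nu=1/\gamma+1/(1-\gamma)$, we obtain
$$
p+25\mu\ge\nu+25\gamma\ge\frac1\gamma+1+26\gamma\ge1+2\sqrt{26}>\varphi^5 .\qquad∎
$$

*Proof of Theorem 3(b):* By (7), $\varphi\in\Gamma(p,s)$ whenever $p\ge\varphi^5$ and $s\ge1$. In that case $K(p,s)$ contains the disc of radius $\varphi$. The outer function with modulus $\varphi$ on $E$ and 1 elsewhere, positive at 0, is therefore feasible. Hence $s^*\ge\varphi^b$. On $E$ we have $\psi^*(z)\in\partial K(P(z),s^*)$, so $|\psi^*|\ge\varphi$ there. ∎

*Proof of Theorem 4:* Let $s>1$. The last computation in Appendix C shows that $s\notin K(q,s)$, because $q<4$. We claim that a feasible $\psi$ with $\psi(0)=s$ exists if and only if $u_s(s)\le b$.

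Such a $\psi$ takes values in $K(q,s)$ off $E$, so it is nonconstant. By (MP) it maps $\mathbb D$ into $\operatorname{int}K(p,s)$, where $u_s$ is subharmonic. Hence $u_s(s)\le\int u_s(\psi)\le b$.

Conversely, suppose that $a=u_s(s)\le b$. Then $0<a<1$ and $s\in A_s$. Take the covering map $\Pi$ with $u_s(\Pi(w))=\Re w$ and $\Pi(a)=s$. The function $\chi=2[\mathbf 1_E]_+-b$ has $\chi(0)=b$, and its real part is the Poisson integral of $\mathbf 1_E$.

Put $\psi=\Pi(a\chi/b)$. Then $\psi(0)=s$, the values of $\psi$ lie in $K(p,s)$, and $u_s(\psi)=(a/b)\mathbf 1_E$ a.e. on $\mathbb T$. So $\psi\in K(q,s)$ a.e. off $E$, and $\psi$ is feasible. This proves the claim.

For $s=s^*$, uniqueness gives $\psi=\psi^*$. Since $u_s(\psi^*)=1$ a.e. on $E$, we get $a=b$, and the formula follows. ∎

## Appendix E: Proof of Theorem 5

*(a)* The bounded sequence $S_t$ decreases to a limit $S$. Hence $\log\Phi_t\to\log\Phi$ in $H^2$. These functions have nonnegative real part, so $1/\Phi_t\to1/\Phi$ in $L^2$. By Lemma 1, $T_t\to T=\mathcal T(S)$ in $L^2$, and (10) gives $S\le P|T|^2$ a.e.

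Thus $T$ is self-consistent for $P'=S/|T|^2\le P$, where we set $P'=0$ when $T=0$. The hypotheses of Theorems 1(a) and 3(a) pass from $P$ to $P'$, and their proofs do not use semicontinuity. So $T=0$ under either one.

In the setting of Theorem 1, we have $S_t\le\bar p\,\mathbf 1_E$. By (4), $|B[\Phi_t]|\le1+\beta$, with $\beta$ as in Appendix B. Consider the set where $P\ge\varphi^5+Cb$. There $S_0\ge P/4\ge r_0^2-1$. If $S_t\ge r_0^2-1$ on this set, then $|T_{t+1}|\ge1-(1+\beta)/r_0$, and (11) gives $S_{t+1}\ge r_0^2-1$. Hence $T\ne0$.

In the white case $|B[\Phi_t]|\le1$. The same induction then applies on $\{P\ge\varphi^5\}$, with $\beta=0$ and $r_0=\varphi$.

*(b)* Put $\ell_t=\log(1+P|T_t|^2)$. By (5), $T_{t+1}=1-e^{-[\ell_t]_+}$, so $\ell_{t+1}=\Lambda(\ell_t)$ with
$$
\Lambda(\ell)=\log\big(1+P\,|1-e^{-[\ell]_+}|^2\big).
$$
Let $\mathcal L=\{\ell\in L^2:\ \ell\ge0,\ \int\ell\ge\log16\}$. This closed set contains $\ell_0$. For $\ell\in\mathcal L$ we have $\Re[\ell]_+=\frac12(\ell+\int\ell)\ge\log4$. Hence $\Lambda(\ell)\ge\log\big(\frac9{16}(1+P)\big)$, and $\Lambda$ maps $\mathcal L$ into itself.

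On the half-plane $\Re w\ge\log4$, the gradient of $w\mapsto\log(1+P|1-e^{-w}|^2)$ has norm at most $2|e^{-w}|/|1-e^{-w}|\le2/3$. Since $[\cdot]_+$ is an orthogonal projection, $\Lambda$ is a contraction of $\mathcal L$ with constant $2/3$.

Its fixed point gives a self-consistent filter with $s\ge16$. By maximality $s^*\ge16$, so $\log(1+P|T_{\rm sw}|^2)$ is also a fixed point in $\mathcal L$. The two coincide, and the stated rate follows. ∎

## References

[1] A. Weiss and B. Nadler, "'Self-Wiener' filtering: Data-driven deconvolution of deterministic signals," *IEEE Trans. Signal Process.*, vol. 70, pp. 468–481; arXiv:2007.10164.

[2] W. J. Hemmerle, "An explicit solution for generalized ridge regression," *Technometrics*, vol. 17, pp. 309–314, 1975.

[3] A. D. Hillery and R. T. Chin, "Iterative Wiener filters for image restoration," *IEEE Trans. Signal Process.*, vol. 39, pp. 1892–1899, 1991.

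[4] J. Josse and S. Wager, "Bootstrap-based regularization for low-rank matrix estimation," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] A. Weiss, "GSW: Generalized 'Self-Wiener' denoising," arXiv:2603.27763, 2026.

[6] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[7] J. D. Gibson, B. Koo, and S. D. Gray, "Filtering of colored noise for speech enhancement and coding," *IEEE Trans. Signal Process.*, vol. 39, pp. 1732–1742, 1991.

[8] A. I. Shnirel'man, "The degree of a quasi-ruled mapping and a nonlinear Hilbert problem," *Mat. Sb.*, vol. 89, pp. 366–389, 1972.

[9] F. Forstnerič, "Polynomial hulls of sets fibered over the circle," *Indiana Univ. Math. J.*, vol. 37, pp. 869–889, 1988.

[10] Z. Słodkowski, "Polynomial hulls in $\mathbb C^2$ and quasicircles," *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, vol. 16, pp. 367–391, 1989.

[11] J. W. Helton and D. E. Marshall, "Frequency domain design and analytic selections," *Indiana Univ. Math. J.*, vol. 39, pp. 157–184, 1990.

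[12] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE Nat. Conv. Rec.*, pt. 4, pp. 193–199, 1955.
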